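# Small standard instances for the collapsing knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the collapsing knapsack problem the capacity is a nonincreasing function of the number of packed items. For $n$ items of weight at most $w$, Pferschy, Pisinger and Woeginger reduced it to a standard knapsack problem with $2n$ items and capacity $O(n^2w)$. We reduce the question whether a given value is attainable to $\tilde O(n^{2/3}w+w^7)$ standard instances, each with $O(w^2)$ items and capacity $O(w^5)$. The problem can then be solved in time $\tilde O(n+w^{15})$ by dynamic programming, and in time $\tilde O(n+w^9)$ with a recent integer programming algorithm. These bounds improve on earlier ones when $n$ is large compared with $w$. Bounds with larger exponents hold for arbitrary capacity functions. We also show that an exponent below 7 would give a truly subquadratic algorithm for a decision version of $(\max,+)$-convolution.

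*Keywords:* Collapsing knapsack problem; Pseudo-polynomial algorithms; Proximity; Lattice points

## 1. Introduction

We are given $n$ items with positive integer values $c_i$ and weights $a_i$, and integer capacities $b(1)\ge\dots\ge b(n)\ge0$. The 0–1 *collapsing knapsack problem* is

$$\text{(CKP)}\qquad \text{maximize } \sum_{i\in I}c_i\quad\text{subject to}\quad \sum_{i\in I}a_i\le b(|I|),\quad I\subseteq\{1,\dots,n\}.$$

Constant $b$ gives the *standard knapsack problem* (SKP). Let $n\ge2$, $w=\max\{2,\max_i a_i\}$, $A=\sum a_i$ and $C=\sum c_i$. We may assume $b\le A$. The notation $\tilde O$ hides powers of $\log(nwC)$.

The problem goes back to Posner and Guignard [16]. Pferschy, Pisinger and Woeginger [14] showed that CKP is equivalent to an SKP with $2n$ items and capacity $3nA$, even when $b$ is not monotone. This gives solution time $O(n^3w)$. They also gave an $O(n^2b(1))$ recursion, and named the large coefficients as the drawback of their reduction. Iida and Uno [10] lowered these coefficients, but the instance still grows with $n$. The exact methods in [6, 8, 17] are aimed at practical performance.

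For SKP, the dependence on $n$ and $w$ can be separated. It is solvable in time $\tilde O(n+w^3)$ [15], in time $\tilde O(n+w^2)$ [3, 12], and now slightly faster [4]. The integer programming algorithms in [4, 5] also handle a *fixed* number of packed items. Applied to CKP they are called once per cardinality, which costs about $nw^2$ in total (see Section 4). To our knowledge, no bound of the form $\tilde O(n+w^{O(1)})$ was known for CKP.

We show that most cardinalities need not be examined. Section 2 gives a deterministic reduction that, for a target value $V$, produces $N$ standard instances with $O(w^2)$ items and capacity $O(w^5)$ each. Section 3 proves

$$N=\tilde O(n^{2/3}w+w^7)\ \text{ for CKP},\qquad N=\tilde O(n^{2/3}w+n^{1/2}w^4)\ \text{ for arbitrary } b.$$

For fixed $w$, the total number of items and the total capacity are thus $\tilde O(n^{2/3})$, against order $n$ and $n^2$ in [14]. Section 4 derives the solution times $\tilde O(n+w^9)$ and $\tilde O(n+w^{12})$, respectively, using a result of [4]. For $n\le w^7$ our reduction discards no further cardinalities and gains nothing over treating them separately. Section 5 shows, for $n$ at least of order $w^4$, that one CKP can contain $n^{2/3}w^{1/3}$ unrelated knapsack-type problems, up to a logarithmic factor.

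Several ingredients are known. Lemma 2 is the usual proximity argument [7, 15]. Comparing right-hand sides in the same coset of a lattice is an idea of Gomory [9]. Lattices spanned by cheap items, and accounting along chains of such lattices, appear in [4, 5]. The exponent $2/3$ comes from lattice points on convex curves, as in Jarník [11]. The new parts are the dominance rule between cardinalities, the count of those that survive it, and the construction in Section 5.

## 2. Reduction to small standard knapsack problems

Fix an integer $V\ge1$. We ask whether a feasible solution has value at least $V$. In this section and the next, $b$ is arbitrary unless stated otherwise.

Replace $c_i$ by $n^2c_i+i$ and $V$ by $n^2V$. The same sets reach the target, and all values are now distinct. Let $\hat c$ be the largest value.

The $n_s$ items of weight $s$ form *class* $s$, sorted by decreasing value. A solution is a vector $x=(x_1,\dots,x_w)$ with $0\le x_s\le n_s$, which packs the first $x_s$ items of each class. We write $|x|$, $a(x)$ and $c(x)$ for its cardinality, weight and value. For fractional $x_s$ we interpolate linearly, so $c$ is concave.

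If all items together have value below $V$, we are done. Otherwise, let $k^-$ be the least $k$ for which the $k$ most valuable items reach $V$. Let $k^+$ be the least $k$ for which the $k$ lightest items do, with ties broken in favor of value. For $k^-\le k<k^+$ put

$$m(k)=\min\{a(x): x \text{ real},\ |x|=k,\ c(x)\ge V\}.$$

**Lemma 1.** *After sorting, one can compute for any such $k$, in time $\tilde O(w)$, numbers $\sigma(k)<w$ and $\theta(k)>0$ and two minimizers $\bar x(k)$, $y(k)$ of*
$$a(x)-\sigma(k)|x|-\theta(k)c(x).$$
*Both have cardinality $k$, and $\|y(k)-\bar x(k)\|_1\le2$. The first has value $V$ and weight $m(k)$. The second is integral, has value at least $V$, and has weight in $[m(k),m(k)+w)$. The denominator of $\sigma(k)$ is less than $\hat c$.*

**Proof.** For given $\theta$, select the $k$ items with smallest $a_i-\theta c_i$. Bisection on a threshold in the $w$ sorted classes does this in time $\tilde O(w)$. The selection has value below $V$ for $\theta=1/\hat c$ and at least $V$ for $\theta=w$. Bisect on $\theta$, maintaining this property, until the interval is shorter than $\hat c^{-2}$.

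The order of the items changes only at the fractions $(a_i-a_j)/(c_i-c_j)$. Exactly one of these lies in the final interval, and both end selections are optimal there. Their weights and values determine this fraction $\theta(k)$. Let $\sigma(k)$ be the $k$th smallest of the numbers $a_i-\theta(k)c_i$.

The two selections differ only in items that attain $\sigma(k)$, at most one per class. Exchange these one pair at a time until the value first reaches $V$. This gives $y(k)$. Performing the last exchange fractionally gives $\bar x(k)$ with value exactly $V$. It has weight $m(k)$ because it minimizes the displayed function. □

It follows that $m(k')\ge m(k)+\sigma(k)(k'-k)$. Hence $m$ is convex, $\sigma$ is nondecreasing, and $\sigma(k)\ge-nw/(k-k^-)$ for $k>k^-$.

**Lemma 2.** *Let $x$ be integral and $y=y(j)$. Put $r=\bigl||x|-j\bigr|$ and $R=\max\{w,\ |a(x)-a(y)|+rw\}$. Some integral $x'$ has the cardinality and weight of $x$, value at least $c(x)$, and $\|x'-y\|_1\le r+4R$.*

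**Proof.** Among the vectors with the first three properties, choose $x'$ nearest to $y$. Set aside $r$ of the items in which $x'$ and $y$ differ, and arrange the others in pairs of one added and one removed item.

No nonempty set of pairs has total weight difference zero. Undoing it would keep cardinality and weight and would not increase the separable convex function of Lemma 1. It would therefore not decrease the value, contrary to the choice of $x'$.

Order the pairs by taking a positive difference when the partial sum is nonpositive and a negative one otherwise, as long as this is possible. All partial sums lie in $[-R,R]$, and they are distinct. So there are at most $2R$ pairs. □

The reduction has three steps. Whenever it finds a feasible solution of value at least $V$, it stops and outputs one trivial positive instance.

*Step 1.* For every $k\ge k^+$, test whether the $k$ lightest items fit. If $n\le w^7$, retain all $k\in[k^-,k^+)$ and go to Step 3.

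Otherwise, let $J$ be the set of integers in $[k^-+n^{2/3}w,\ k^+)$, and retain all $k\in[k^-,k^+)$ outside $J$. On $J$ we have $|\sigma|\le n^{1/3}$. Apply Lemma 1 at the *grid points*, which are the multiples of $w$ in $J$.

If $k$ lies between grid points $j$ and $j+w$ with $\sigma(j+w)-\sigma(j)\le1$, put $\tilde m(k)=m(j)+\sigma(j)(k-j)$. For the remaining $O(wn^{1/3})$ elements of $J$, compute $\tilde m(k)=m(k)$. In both cases $m(k)-w\le\tilde m(k)\le m(k)$.

If $b(k)<\tilde m(k)$, discard $k$. If $b(k)\ge\tilde m(k)+2w$, then $y(k)$ is feasible and we stop. The other $k\in J$ are called *open*. They satisfy

$$-w\le b(k)-m(k)<2w. \tag{1}$$

We identify an open $k$ with the point $(k,b(k))$. For two open cardinalities $k,k'$ we write $\kappa=k'-k$ and $\tau=b(k')-b(k)$.

*Step 2.* A *block* is an interval $B=[l,l+K)$ such that

- $K\in\{2w,4w,8w,\dots\}$ and $l$ is a multiple of $K/2$;
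- all integers of $B^*=[l-K,\,l+2K]$ lie in $J$.

For $K>2w$, the three blocks of length $K/2$ inside $B$ are its *children*. Put

$$\sigma_B=\sigma(l),\qquad \Delta_B=\sigma(l+2K)-\sigma(l-K).$$

Let $R_s$ be the interval spanned by the numbers $\bar x_s(j)$ for the grid points $j\in B^*$. Class $s$ is *mobile* in $B$ if $R_s$ has length at least $100w$. The block is *thin* if $K=2w$ or at most one class is mobile. Otherwise it is *rich*.

For rich $B$, let $\Lambda_B\subseteq\mathbb Z^2$ be the lattice generated by the vectors $(1,s)$ with $s$ mobile. Its index $g_B<w$ is the greatest common divisor of the differences of the mobile weights. A rich child $B'$ of $B$ satisfies $\Lambda_{B'}\subseteq\Lambda_B$.

For thin $B$ with $K>2w$, let $\alpha_B$ be the mobile class, or 1 if there is none. Put $L=6+2\lceil\log_2w\rceil$ and $Y=100w^3$. We apply two rules to all open $k,k'$ in a common block $B$.

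- **Rule 1.** If $B$ is rich, $(\kappa,\tau)\in\Lambda_B$ and $\tau-\sigma_B\kappa>LK\Delta_B$, delete $k$.
- **Rule 2.** If $B$ is thin, $K>2Y$, $\kappa>0$ and $\tau=\alpha_B\kappa$, delete $k$.

The open cardinalities that are not deleted are called *survivors*. They are retained.

*Step 3.* For each retained $k$, compute $y=y(k)$ and stop if it is feasible. Otherwise, in each class $s$, pack the items of rank at most $y_s-2w$ and drop those of rank above $y_s+2w$. At most $4w^2$ items remain *free*.

Now return to the original values and target. Let $k_0$, $b_0$ and $V_0$ be the cardinality, capacity and value that remain after the packed items are subtracted. If $b_0<0$, ignore $k$. Let $A_0$ be the total weight of the free items and let $C_0$ be their total value plus one. Since $y$ does not fit, $b_0<A_0$.

Using the shifting device of [14], define $\mathrm{SKP}(k)$ on the free items with

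- weights $a_i+A_0$ and values $c_i+C_0$;
- capacity $k_0A_0+b_0$;
- target $k_0C_0+\max\{V_0,0\}$.

This completes the construction. The two lemmas below justify Step 2.

**Lemma 3.** *Let $B$ be thin with $K>2w$, and let $\alpha=\alpha_B$. Then $|\sigma(k)-\alpha|\le Y/K$ on $B$, and open $k<k'$ in $B$ satisfy*
$$|\tau-\alpha\kappa|\le Y\kappa/K+3w. \tag{2}$$
*Every thin block contains at most $2Y$ survivors.*

**Proof.** For grid points $j,j'\in B^*$,
$$|m(j')-m(j)-\alpha(j'-j)|=\Bigl|\sum_s(s-\alpha)(\bar x_s(j')-\bar x_s(j))\Bigr|\le Y.$$
Apply this to the first and the last third of $B^*$. Convexity gives the bound on $\sigma$, and (1) then gives (2).

The last statement is trivial for $K\le2Y$. For $K>2Y$, Rule 2 makes the integers $b(k)-\alpha k$ of the survivors distinct. By (2) they differ by at most $Y+3w$. □

**Lemma 4.** *Suppose $k$ is deleted and $x$ is a feasible integral solution with $|x|=k$ and $c(x)\ge V$. Then there is a feasible solution of larger value.*

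**Proof.** Note that $m(k)\le a(x)\le b(k)$. Let $B=[l,l+K)$ and $k'$ cause the deletion.

(*Rule 2*) Let $\alpha=\alpha_B$, and let $j$ be the last grid point not exceeding $k$. By Lemma 3, $1/2\le\sigma<w$ on $B$. Hence $|a(x)-a(y(j))|\le w^2+3w\le3w^2$. By Lemma 2 we may assume $\|x-\bar x(j)\|_1\le18w^2$.

Let $j^*=l+2K$. Since no class other than $\alpha$ is mobile,
$$\sum_{s\ne\alpha}(\bar x_s(j^*)-x_s)\le118w^2\le K\le j^*-k'.$$
Therefore $x_\alpha+\kappa=k'-\sum_{s\ne\alpha}x_s\le\bar x_\alpha(j^*)\le n_\alpha$. Adding $\kappa$ items of class $\alpha$ gives a better feasible solution.

(*Rule 1*) Let $\sigma=\sigma(l)$, $\theta=\theta(l)$ and $\eta=2K\Delta_B$. By (1), $\tau-\sigma\kappa<3w+K\Delta_B$. Since the rule applies and $L\ge8$, we get $\eta<w$.

Let $\Phi(z)$ be $a(z)-\sigma|z|-\theta c(z)$ minus its minimum. Then $\Phi(z)=\sum_s\varphi_s(z_s)$, where each $\varphi_s$ is convex, nonnegative and linear between consecutive integers. For grid points $j\in B^*$,

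$$\Phi(\bar x(j))=m(j)-m(l)-\sigma(j-l)\le\eta. \tag{3}$$

In particular, $\varphi_s\le\eta$ on $R_s$. Fix mobile classes $\alpha<\beta$ and put $\delta=\beta-\alpha$. Call the remaining classes *ordinary*.

We first construct a fractional point $u$. Take four grid solutions that attain the ends of $R_\alpha$ and $R_\beta$, each with coefficient $1/16$. Divide the remaining $3/4$ between $\bar x(l-K)$ and $\bar x(l+2K)$ so that $|u|=k'$. This is possible because $k'$ lies in the middle third of $B^*$. The coordinates $u_\alpha$ and $u_\beta$ are more than $6w$ away from the ends of $R_\alpha$ and $R_\beta$, respectively. By (3) and convexity,
$$\Phi(u)\le\eta,\qquad m(k')\le a(u)\le m(k')+w.$$

While three ordinary coordinates of $u$ are fractional, move them without changing $|u|$ or $a(u)$, in a direction that does not increase $\Phi$, until one becomes integral. At most two fractional ordinary coordinates remain. Round each to the neighbor with smaller $\varphi_s$. This gives integers $v_s$ such that, summing over ordinary classes,
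$$\sum\varphi_s(v_s)\le\eta,\qquad \sum|v_s-u_s|\le2.$$

Next we change the ordinary coordinates of $x$ in two phases.

In the first phase, consider the unit steps that lead from $x$ to $v$. A step in class $s$ changes $\sum_s(s-\alpha)x_s$ by $\pm(s-\alpha)$. Among any $\delta$ steps, some nonempty subset has total change divisible by $\delta$. Execute such subsets until fewer than $\delta$ steps remain. Each coordinate stays between $x_s$ and $v_s$, so $\sum\varphi_s$ grows by at most $\eta$.

In the second phase, choose at most $\log_2w$ ordinary mobile classes $s$ such that the numbers $s-\alpha$, together with $\delta$, have greatest common divisor $g_B$. Assign to each of them the direction from its current coordinate toward the midpoint of $R_s$. The corresponding signed steps generate $g_B\mathbb Z/\delta\mathbb Z$, and this group contains $\tau-\alpha\kappa$. So fewer than $\delta$ such steps, with repetition, have total change congruent to $\tau-\alpha\kappa$ modulo $\delta$. Execute them. Each affected coordinate stays in the convex hull of its previous value and $R_s$. It therefore remains admissible, and its $\varphi_s$ grows by at most $\eta$.

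Call the resulting ordinary coordinates $x'_s$. They satisfy $\sum|x'_s-u_s|\le2\delta$. Define $x'_\alpha$ and $x'_\beta$ by
$$|x'|=k',\qquad a(x')=a(x)+\tau.$$
The congruence just arranged makes both of them integers. By (1), $|a(x')-a(u)|\le4w$. Hence
$$\delta\,|x'_\beta-u_\beta|=\Bigl|a(x')-a(u)-\sum_{s\ne\alpha,\beta}(s-\alpha)(x'_s-u_s)\Bigr|\le4w+2\delta w\le6\delta w.$$
Thus $x'_\beta\in R_\beta$, and in the same way $x'_\alpha\in R_\alpha$.

So $x'$ is an integral solution with $a(x')\le b(k')$ and
$$\Phi(x')\le\Phi(x)+(3+\log_2w)\eta\le\Phi(x)+LK\Delta_B.$$
Finally, $\theta\,(c(x')-c(x))=\tau-\sigma\kappa-\Phi(x')+\Phi(x)>0$. □

**Theorem 5.** *The given instance has a feasible solution of value at least $V$ if and only if one of the constructed standard instances reaches its target. Each of them has $O(w^2)$ items, weights $O(w^3)$, capacity $O(w^5)$ and values $O(w^2\max_i c_i)$. If $N$ cardinalities are retained, the construction takes time $\tilde O(n+Nw^2)$.*

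**Proof.** The equivalence is clear if the construction stops early, so assume it does not.

(*Only if*) Let $x$ be optimal for the perturbed values, and let $k=|x|$. Then $k^-\le k<k^+$. Step 1 does not discard $k$, and by Lemma 4 Step 2 does not delete it. Since $m(k)\le a(x)\le b(k)<a(y(k))$, Lemma 2 applies with $r=0$ and $R=w$. We may therefore assume that $x$ arises from $y(k)$ by at most $2w$ exchanges. Its free items reach the target of $\mathrm{SKP}(k)$ within the capacity.

(*If*) The capacity of $\mathrm{SKP}(k)$ excludes more than $k_0$ items, and its target excludes fewer. A solution that reaches the target thus has $k_0$ items, original weight at most $b_0$, and original value at least $V_0$. Adding the packed items gives the required solution.

The size bounds are immediate. When $n>w^7$, Step 1 uses Lemma 1 $O(n/w+wn^{1/3})$ times, at total cost $\tilde O(n)$. Minima and maxima over dyadic intervals give all $R_s$ in time $\tilde O(w)$ per block. For Rule 1, group the open points of a block by coset and compare each with the largest $b(k)-\sigma_Bk$ in its group. Rule 2 is implemented by sorting. Each $k$ lies in $O(\log n)$ blocks, so Step 2 takes time $\tilde O(n)$. Step 3 takes time $\tilde O(Nw^2)$. □

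## 3. The number of standard instances

Assume $n>w^7$. By Rule 1, two survivors in a rich block $B$ of length $K$ that lie in the same coset of $\Lambda_B$ satisfy

$$|\tau-\sigma_B\kappa|\le LK\Delta_B. \tag{4}$$

Associate with $B$ the slope interval $[\sigma(l-K),\sigma(l+2K)]$. Among the blocks of one length, a real number is interior to at most six slope intervals.

**Lemma 6.** *For any real $\rho$ and any $\mu\ge1$, only $\tilde O(\mu)$ rich blocks of a given length satisfy $|\sigma_B-\rho|\le\mu\Delta_B$.*

**Proof.** If $\Delta_B=0$, then (3) makes each $\varphi_s$ vanish on $R_s$. For a mobile class this is impossible, because the values are distinct. Hence $\Delta_B\ge\hat c^{-2}$ for rich blocks, by Lemma 1.

Group the blocks according to $d\le|\sigma_B-\rho|<2d$, for $d=\hat c^{-2},2\hat c^{-2},4\hat c^{-2},\dots$. Put those with smaller distance into the first group. There are $O(\log(n\hat c))$ nonempty groups. In a group, each slope interval contains a subinterval of length $d/\mu$ within distance $3d$ of $\rho$. The group therefore has $O(\mu)$ members. □

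Let $B'$ be a thin child of a rich block $B$. The survivors in $B'$ that lie in one coset of $\Lambda_B$ form a *cluster*. Two consecutive members of a cluster form a *link*.

**Lemma 7.** *All but $\tilde O(n^{2/3}w)$ survivors are covered by $\tilde O(n^{2/3}w)$ clusters.*

**Proof.** Among the blocks whose left end is a multiple of their length, take the maximal ones. There are $O(\log n)$ of them, and they cover all but $O(w)$ elements of $J$. By Lemma 3, the thin ones contain $\tilde O(w^3)$ survivors.

Halve the others repeatedly until each resulting block is thin or *short*, where short means $Kn^{2/3}\le\min B^*-k^-$. Only $O(n^{2/3})$ blocks of each length are not short, so we obtain $\tilde O(n^{2/3})$ blocks. Each thin block obtained in this way is covered by fewer than $w$ clusters.

It remains to treat the short rich blocks $T$. They have $K\le n^{1/3}$, and their slope intervals lie in $[-n^{1/3}w/K,\ w]$. For each length,

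$$\sum_TK^2\Delta_T\le6K^2\bigl(n^{1/3}w/K+w\bigr)=O(n^{2/3}w). \tag{5}$$

By (4), the survivors of $T$ in one coset of $\Lambda_T$ lie in a parallelogram of area $LK^2\Delta_T$. If they are not collinear, triangulate them. Every triangle has area at least $g_T/2$, so there are at most $2+2LK^2\Delta_T/g_T$ points. Summing over the $g_T$ cosets and using (5), these cosets contribute $\tilde O(n^{2/3}w)$ survivors in total.

Now let the survivors of $T$ in a coset $X_0$ lie on a line of slope $\rho$. We show that $\tilde O(w/g_T)$ clusters cover them, which proves the lemma.

For each length we form a set of pairs $(B,X)$, where $B\subseteq T$ is rich and $X\subseteq X_0$ is a coset of $\Lambda_B$. Give such a pair the *mass* $1/g_B$. Start with $(T,X_0)$. Call $B$ *critical* if $|\sigma_B-\rho|\le4L\Delta_B$.

Consider a pair $(B,X)$. If $B$ is not critical, (4) shows that its survivors in $X$ span less than a quarter of $B$. They lie in one child, which we select. If $B$ is critical, select both halves. A selected thin child yields one cluster. A selected rich child $B'$ yields the pairs $(B',X')$ with $X'\subseteq X$. Since $\Lambda_{B'}\subseteq\Lambda_B$, their total mass is $1/g_B$.

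Mass can thus increase only at critical blocks. By Lemma 6 there are $\tilde O(1)$ of these per length, and the pairs at any one block have total mass at most $1/g_T$. So the total mass is $\tilde O(1/g_T)$ at every length. Every pair has mass above $1/w$. Hence there are $\tilde O(w/g_T)$ pairs, and each yields at most two clusters. □

**Theorem 8.** *For nonincreasing $b$, the reduction retains $N=\tilde O(n^{2/3}w+w^7)$ cardinalities. For arbitrary $b$, it retains $N=\tilde O(n^{2/3}w+n^{1/2}w^4)$.*

**Proof.** For $n\le w^7$ both bounds follow from $N\le n$. Otherwise, Step 1 retains $O(n^{2/3}w)$ cardinalities directly. A cluster has one more member than it has links. By Lemma 7 it therefore suffices, for each length $K$, to bound either the links or the survivors in thin blocks of length $K$.

Fix a difference vector $(\kappa,\tau)$ with $1\le\kappa<K$. If it occurs as a link, then by (4) the rich parent $B$ satisfies
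$$|\tau/\kappa-\sigma_B|\le(2LK/\kappa)\Delta_B.$$
By Lemma 6, it occurs in $\tilde O(K/\kappa)$ parent–child pairs. In each of them it occurs at most $\min\{2Y,\ wK/\kappa\}$ times. The first bound is Lemma 3. The second holds because there are fewer than $w$ clusters, each with at most $K/\kappa$ gaps of size $\kappa$.

Let $K=2w$. By (1) and $|\sigma|\le n^{1/3}$, there are $O(wn^{1/3})$ choices of $\tau$. A vector occurs at most $2w$ times per parent–child pair. Summing over $\kappa$ gives $\tilde O(w^3n^{1/3})=\tilde O(n^{2/3}w)$ links.

Let $K>2w$. For given $\kappa$ and $\alpha_B$, inequality (2) leaves $O(Y\kappa/K+w)$ choices of $\tau$. Moreover,
$$(Y\kappa/K+w)\cdot\min\{2Y,\ wK/\kappa\}=O(wY).$$
Summing over $\kappa$ gives $\tilde O(KwY)$ links for each value of $\alpha_B$.

*Nonincreasing $b$.* Here $-Y\kappa/K-3w\le\tau\le0$ whatever $\alpha_B$ is, so no sum over $\alpha_B$ is needed. The lengths $2w<K\le2Y$ contribute $\tilde O(wY^2)=\tilde O(w^7)$ links. In longer thin blocks we have $\sigma\ge1/2$. Any two open $k<k'$ with $\sigma(k)\ge1/2$ satisfy
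$$\kappa/2\le m(k')-m(k)<\tau+3w\le3w.$$
All longer thin blocks together thus contain at most $6w$ survivors.

*Arbitrary $b$.* The lengths $2w<K\le n^{1/2}/w$ contribute $\tilde O(n^{1/2}wY)$ links. For each larger length there are $O(n/K)$ blocks, and the thin ones contain $O(nY/K)=O(n^{1/2}wY)$ survivors. □

## 4. Solution times

Bisection on $V$ solves the optimization problem with $O(\log C)$ applications of the reduction. It is best to treat $\mathrm{SKP}(k)$ in its unshifted form: choose $k_0$ free items of weight at most $b_0$ and value at least $V_0$.

Dynamic programming handles this in time $\tilde O(w^4)$. By the proof of Theorem 5, it suffices to allow $2w$ exchanges from $y(k)$. Process the classes one by one, recording the changes in cardinality and weight. These are at most $2w$ and $2w^2$ in absolute value, so there are $O(w^3)$ states. Processing class $s$ is a $(\max,+)$-convolution with a concave sequence along each line of direction $(1,s)$. This takes linear time (see [2]).

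A better bound follows from a result of Chen, Lian, Mao and Zhang [4, Corollary 1.2]. Consider an integer program with a fixed number $d$ of equations, $p$ variables with finite bounds, and constraint coefficients of absolute value at most $D\ge2$. They solve it deterministically in time $\tilde O(p+D^{1.99986d})$, multiplied by a polynomial in the bit length of the input numbers.

We apply this after splitting the weights into digits, a known device (compare [13]). Add a slack variable to the weight constraint. Write the weights with $d$ digits in base $D=\lceil(w+1)^{1/d}\rceil$. Replace the weight equation by one equation per digit, with carry variables bounded by a polynomial in $w$. Including the cardinality equation, we obtain $d+1$ equations in $O(w^2)$ variables, with coefficients at most $D$ in absolute value. For $d=15000$ we have $1.99986(1+1/d)<2$, so the time is $\tilde O(w^2)$.

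Doing this for all cardinalities costs $\tilde O(nw^2)$. Theorem 8 gives the following instead.

**Corollary 9.** *CKP can be solved deterministically in time $\tilde O(n+w^9)$. For arbitrary $b$, the time is $\tilde O(n+w^{12})$. With dynamic programming in place of [4], the bounds are $\tilde O(n+w^{15})$ and $\tilde O(n+w^{16})$.*

**Proof.** The time is $\tilde O(n+Nw^e)$ with $e=2$ or $e=4$. Apply Theorem 8 and the inequalities
$$n^{2/3}w^{1+e}\le n+w^{3+3e},\qquad n^{1/2}w^{4+e}\le n+w^{8+2e}.\qquad\square$$

In particular, CKP reduces in time $\tilde O(n)$ to a *single* SKP whose number of items and capacity are bounded by a polynomial in $w$ alone. If $n\ge w^9$, solve the problem outright. Otherwise use the reduction of [14].

## 5. Instances with many independent subproblems

We finally examine how far these bounds could be lowered. A *convolution test* of length $S$ consists of integer arrays $f_1,f_2$ of length $S$ and $f_3$ of length $2S-1$, indexed from zero. It is *positive* if $f_1(i)+f_2(j)\ge f_3(i+j)$ for some $i,j$. Let $U\ge1$ bound the absolute values of the entries. In this section $\tilde O$ also hides powers of $\log U$.

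**Proposition 10.** *Let $S\ge2$ and $Q\ge4S$. For some $N=\Theta(SQ^2/\log Q)$, any $N$ tests of length $S$ can be transformed, in time $\tilde O(NQ)$, into a CKP with $n=O(NQ)$ and $w=O(S)$ and a target $V$. The target is attainable if and only if one of the tests is positive.*

**Proof.** Put $G=490S$. Consider the triples $(q,u,e)$ such that $q\in[Q,2Q]$ is prime, $u\in[Q,2Q]$, $e\in[212S,213S)$, and $q$ does not divide $p=Gu-e$. There are $\Theta(SQ^2/\log Q)$ such triples, and their fractions $p/q$ are distinct. Number them by decreasing $p/q$ and assign one test to each.

For each triple we create a group of items. Every item carries a *bonus*.

- The *test items* have weights $10S+i$, $40S+j$ and $e-50S-h$, for all array indices $i,j,h$. Their bonuses are $f_1(i)-5U$, $f_2(j)-5U$ and $-f_3(h)-5U$.
- A *balancing item* has bonus $-20U$. Its weight in $[1,G]$ is chosen so that the $4S$ items so far weigh $EG+2e$ for an integer $E$, where necessarily $0\le E\le4S$.
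- There are $4q+2u+E-8S$ *fillers* of weight $G$. All but one have bonus zero. The remaining one, the *marker*, has the bonus that brings the total bonus of all earlier groups up to $15U$. By induction this bonus is nonnegative.

A set of at most three test items of the group has weight congruent to $e$ modulo $G$ exactly when it has one item of each kind and $i+j=h$.

With $r=2q+2u+E-4S$, the group has $r+2q$ items and weight $2Gr-2p$. Give an item of weight $a$ in group $t$ the *base value*
$$\ell_t(a)=\frac{q_ta+p_t}{2Gq_t+p_t}.$$
The group then has total base value $r_t$. For $a\le G$, the number $\ell_t(a)$ strictly decreases with $t$. Add $R=\sum_tr_t$ *heavy* items of weight $2G$, base value $1=\ell_t(2G)$ and bonus zero. Put
$$k_t=R+2\sum_{i<t}q_i+q_t,\qquad b_t=2GR-2\sum_{i<t}p_i-p_t.$$
Define $b(k)=b_t$ for $k_{t-1}<k\le k_t$, with $k_0=0$, and $b(k)=0$ for $k>k_N$. This function is nonincreasing.

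A *reference set* for $t$ consists of

- all groups before $t$;
- three test items of group $t$ with $i+j=h$;
- $2q_t+u_t-6$ fillers of group $t$, including the marker;
- $R-\sum_{i<t}r_i-(q_t+u_t-3)$ heavy items.

It has cardinality $k_t$, weight $b_t$, base value $R$ and total bonus $f_1(i)+f_2(j)-f_3(i+j)$.

Any nonempty feasible set $I$ has cardinality at most $k_t$ and weight at most $b_t$ for some $t$. Writing $\gamma_i$ for the base values,
$$\sum_{i\in I}\gamma_i=\sum_{i\in I}\bigl(\gamma_i-\ell_t(a_i)\bigr)+\frac{q_t\sum_{i\in I}a_i+p_t|I|}{2Gq_t+p_t}.$$
A reference set maximizes both terms, so the base value of $I$ is at most $R$. Equality requires that $I$ contains all earlier groups and nothing from later groups, and has cardinality $k_t$ and weight $b_t$. Without equality, the base value is at most $R-(6GQ)^{-2}$.

In the case of equality, the items of group $t$ in $I$ have weight congruent to $e_t$ modulo $G$. A nonnegative total bonus excludes the balancing item and allows at most three test items from this group. It therefore certifies that test $t$ is positive. Conversely, a positive test gives a reference set with nonnegative bonus.

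Finally, let the value of item $i$ be $\lceil P\gamma_i\rceil$ plus $n+1$ times its bonus, and let $V=PR$. Here $P$ is an integer bounded by a sufficiently large polynomial in $n$, $S$ and $U$, chosen so that $P(6GQ)^{-2}$ exceeds all rounding errors and scaled bonuses together. Then all values are positive. A feasible set reaches $V$ exactly when it has base value $R$ and nonnegative bonus. □

In these instances $N$ is at least $n^{2/3}w^{1/3}$ up to a logarithmic factor. The power of $n$ is the same as in Theorem 8.

**Corollary 11.** *If CKP can be solved in time $\tilde O(n+w^c)$ for some $c\ge4$, then a convolution test of length $M$ can be decided in time $\tilde O(M^{6c/(2c+7)})$.*

**Proof.** Cut $f_1$ and $f_2$ into pieces of length $S$, padding with very small entries. This gives $\lceil M/S\rceil^2$ tests of length $S$. Take $Q=4\lceil S^{(c-1)/3}\rceil$. For a suitable $S=\tilde O(M^{6/(2c+7)})$, Proposition 10 accommodates all these tests, with negative tests in the unused places. Both $n$ and $w^c$ are $\tilde O(S^c)$. □

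The resulting exponent is below 2 exactly when $c<7$, and it is below 1.9 for $c=6$. This is not an unconditional lower bound. Truly subquadratic algorithms for convolution were found recently [1], but the exponents reported in [4] for convolution and 3SUM all exceed 1.92. Whether the exponent 9 of Corollary 9 can be lowered to 7 remains open.
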